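# The Price of Noise in the Inference of Relevant Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $d$ out of $n$ Boolean attributes explain a classification, and that examples are drawn from an arbitrary unknown distribution. On correct data, the greedy strategy for SET COVER finds $O(d\log(1/\varepsilon))$ attributes that explain the classification up to an error $\varepsilon$. We determine what becomes of this guarantee when every input bit is flipped with a known probability bounded away from $1/2$. For $d/\varepsilon^2\le s\le(d/\varepsilon)^2$, the number of examples necessary and sufficient to find $s$ such attributes is
$$\exp\Big(\Theta\big((d^2/(\varepsilon^2s))^{1/3}\big)\Big),$$
up to a factor $\mathrm{poly}(d/\varepsilon)\log n$. Thus noise raises the size attainable with polynomially many examples to about $(d/\varepsilon)^2$. The lower bound is information theoretic, and a greedy strategy matches it.

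We then extend the strategy from attributes to terms. For every fixed $r$ and every distribution, $r$-DNF formulas with $d$ terms can be learned from disturbed data in polynomial time, using $\tilde O(d^4\varepsilon^{-6})\log n$ examples. The hypothesis has $\tilde O((d/\varepsilon)^2)$ terms, and this exponent is optimal. In particular, monomials, clauses, and DNF formulas with a constant number of monomials remain attribute-efficiently learnable under attribute noise.

## 1 Introduction

A standard way to discard irrelevant attributes is to solve a covering problem. Every pair of differently classified examples has to be separated by some attribute, so one repeatedly selects an attribute that separates many of the remaining pairs. If attribute values are measured with errors, one no longer knows which pairs remain. After a moderate number of selections, almost every pair appears to be separated, whether it really is or not.

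This leads to two questions about data with an arbitrary distribution:

1. How small a set of attributes can be found from few disturbed examples, if this set has to explain the *undisturbed* data?
2. Can simple concepts with $d$ relevant attributes still be learned *attribute-efficiently*, that is, from $\mathrm{poly}(d/\varepsilon)\log n$ examples?

Arpe and Reischuk [1] showed that a static ranking of the attributes tolerates a small error rate, provided that the concept and the distribution satisfy a gap condition. They verified this condition for several concepts with independent attributes. For monomials under the uniform distribution they use $O(2^{4d}\log n)$ examples and allow error rates of order $2^{-2d}$. They asked for an extension to DNF formulas with a constant number of monomials. They also asked for algorithms that find a simple solution to an instance near the disturbed one. Question 1 makes this precise by taking the nearby instance to be the original one.

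For correct data, Haussler's analysis of the greedy strategy [9] answers both questions, and $O(d\log(1/\varepsilon))$ attributes suffice. In Section 3 we show that no algorithm comes close to this on disturbed data. Roughly $(d/\varepsilon)^2$ attributes have to be selected unless the number of examples is superpolynomial. Section 4 presents DISCOUNTING GREEDY, which gradually reduces the weight of covered elements instead of deleting them. It matches the lower bound along the whole trade-off between solution size and sample size stated in the abstract.

In Section 5 we answer Question 2 for DNF and CNF formulas of bounded width, and hence for DNF formulas with a constant number of monomials. The difficulty is that terms share variables, so their errors do not average out. We show that the price of noise nevertheless stays quadratic for every fixed width. Unlike the rankings of [1], our algorithms use the error rates. Section 6 shows that approximate values suffice for learning and that, for arbitrary distributions, some knowledge of the rates is unavoidable.

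Attribute noise was introduced by Shackelford and Volper [15], who learn $r$-DNF formulas from $n^{O(r)}$ examples. Goldman and Sloan [8] learn monomials with an unknown common rate, and Decatur and Gennaro [7] treat known individual rates. These distribution-free sample bounds are polynomial in $n$. The algorithms in [2, 4, 5] make independence assumptions on the attributes. Littlestone [12] bounds the mistakes made on the disturbed examples, which is a different goal.

The closest work technically is on *noisy population recovery*. De, O'Donnell, and Servedio [6] and Polyanskiy, Suresh, and Wu [14] showed that estimating the probability of one pattern on $d$ disturbed bits, to a small constant accuracy, takes $\exp(\Theta(d^{1/3}))$ examples. The exponent $1/3$ and the role of extremal polynomials in this setting come from these papers. Inserting their estimators into the ordinary greedy strategy costs $\exp(\tilde O(d^{1/3}))\log n$ examples for constant $\varepsilon$. To our knowledge, no distribution-free bound of the form $\mathrm{poly}(d)\log n$ was known at constant error rates, even for monomials.

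## 2 Preliminaries

An *example* is a pair $(x,y)\in\{0,1\}^n\times\{0,1\}$ drawn from a fixed unknown distribution, where $n\ge3$. It is an example *for* a concept $f$ if $y=f(x)$. For $S\subseteq\{1,\dots,n\}$ we write
$$x_S=\prod_{i\in S}x_i\qquad\text{and}\qquad |x|_S=\sum_{i\in S}x_i .$$

Fix $0<\delta<1/2$. A *disturbed example* $(z,y)$ arises by flipping each $x_i$ independently with probability $\delta_i\le\delta$. Until Section 6 the $\delta_i$ are known. Constants in asymptotic notation may depend on $\delta$. Given $x$, the variables
$$\hat x_i=\frac{z_i-\delta_i}{1-2\delta_i}$$
are independent, with means $x_i$ and variances at most $v=\delta(1-\delta)/(1-2\delta)^2$.

We regard attribute $i$ as the set of positive examples with $x_i=1$. The mass left uncovered by a set $K$ of attributes is
$$u(K)=\Pr(y=1\wedge|x|_K=0).$$

| ROBUST COVER | |
|---|---|
| Instance: | independent disturbed examples, positive integers $d,s$, and $0<\varepsilon<1$ |
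| Promise: | $u(R)=0$ for some set $R$ of at most $d$ attributes |
| Solution: | a set $K$ of at most $s$ attributes with $u(K)\le\varepsilon$ |

Throughout, let
$$\Delta=\left(\frac{d^2}{\varepsilon^2s}\right)^{1/3}.$$

The *functional relations graph* of a sample [1] joins examples with different labels. An attribute covers an edge if it differs on the two endpoints. The corresponding notion for distributions is the following.

**Definition 1** A set $K$ *$\varepsilon$-explains* $f$ if, for independently drawn $x$ and $x'$,
$$\Pr\big(f(x)\ne f(x')\ \wedge\ x_i=x_i'\text{ for all }i\in K\big)\le\varepsilon .$$

For general concepts this is weaker than predicting $f$ from $K$. Our lower bound applies to both notions, and Section 5 achieves prediction.

**Proposition 1** *For any concept $f$ with at most $d$ relevant attributes, finding $s$ attributes that $\varepsilon$-explain $f$ reduces to* ROBUST COVER *with error rates at most $2\delta(1-\delta)<1/2$.*

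Proof: From two disturbed examples form $(z\oplus z',y\oplus y')$. This is a disturbed version of $(x\oplus x',y\oplus y')$ with rates $2\delta_i(1-\delta_i)$. For these new examples, $u(K)$ is the probability in Definition 1. It vanishes on the set of relevant attributes. □

We use three standard facts. For a random variable $Z$, let $\|Z\|_p=(\mathrm E|Z|^p)^{1/p}$.

**Fact 1 (Median of means)** If $\mathrm EZ^2\le V$ with $V\ge1$, then $O(V\eta^{-2}\log(2/\gamma))$ independent copies suffice to estimate $\mathrm EZ$ within $\eta\le1$ with probability $1-\gamma$.

**Fact 2 (A. A. Markov)** If a polynomial $q$ of degree at most $k$ satisfies $|q|\le B$ on an interval of length $\ell$, then $|q'|\le2k^2B/\ell$ on that interval.

**Fact 3 (Bonami [3])** Let $p\ge2$, and let the $\xi_i$ be independent with mean zero and $|\xi_i|\le\beta$. If the family of random coefficients $c_U$ is independent of the $\xi_i$, then
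$$\Big\|\sum_Uc_U\xi_U\Big\|_p^2\le\sum_U(p\beta^2)^{|U|}\|c_U\|_p^2 .$$

Bonami's inequality is the case of constant coefficients and $\xi_i=\pm\beta$, with $p-1$ in place of $p$. Bounded $\xi_i$ follow by convexity in each variable. Random coefficients follow by conditioning and the triangle inequality for $\|\cdot\|_{p/2}$.

## 3 Limits of Approximability

In this section all rates equal $\delta$. We construct many distributions that require different attributes but look almost the same after disturbance.

Put $\chi=(1-2\delta)^2/(\delta(1-\delta))$ and $\omega=16\chi$. Let $\varepsilon\le1/20$ and $n\ge20s+d$. For a small constant $c=c(\delta)\in(0,1]$, define
$$k=\left\lfloor c\cdot\min\{d^{1/3},\Delta\}\right\rfloor, \tag{1}$$
and assume $k\ge2$. Set
$$a=\lfloor d/2\rfloor,\qquad L=\lceil20s/a\rceil,\qquad \pi=20\varepsilon,\qquad M=4k^2 .$$
Since $a\ge d/3$ and $\pi^2L\le8000\,\varepsilon^2s/a+1$, we can choose $c$ such that
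$$9k^3\max\{1,4\omega\}\le a\qquad\text{and}\qquad \omega k^3(578+256\pi^2L)\le a . \tag{2}$$

The first lemma is the dual form of the Nisan–Szegedy argument for the OR-function [13].

**Lemma 1** *There are reals $h_1,\dots,h_M$ with $\sum_t|h_t|\le2$ such that $q(0)=\sum_th_tq(t)$ for every polynomial $q$ of degree less than $k$. In particular, $\sum_th_t=1$.*

Proof: Suppose $|q|\le1$ on $\{1,\dots,M\}$, and let $B=\max_{[0,M]}|q|$. By Fact 2, $|q'|\le B/2$ on $[0,M]$. Hence $B\le1+B/2$, so $|q(0)|\le2$. Thus $(q(1),\dots,q(M))\mapsto q(0)$ is a linear functional of norm at most 2 on a subspace of $\ell_\infty^M$. Extend it by the Hahn–Banach theorem. □

Take disjoint blocks $B_0,B_1,\dots,B_L$ of $a$ attributes each. This is possible because $(L+1)a\le20s+d$. All other attributes will be zero. We specify distributions by giving the number of ones in each block. The positions of the ones are uniformly random, and the blocks are independent.

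Let $G$ be geometric, with $\Pr(G=j)=2^{-j}$ for $j\ge1$. Let $\xi=\min\{G,k\}$ with probability $\pi$, and $\xi=0$ otherwise. For $J\in\{1,\dots,L\}$ and $0\le t\le M$, define the following distributions, using separate independent copies $\xi_1,\xi_2,\dots$ in each block.

| | block $B_0$ | block $B_J$ | every other block |
|---|---|---|---|
| $P_t$ | $t$ | $\xi_1+\dots+\xi_t$ | $\xi_1+\dots+\xi_t$ |
| $Q_t$ | $t$ | $1+\xi_1+\dots+\xi_t$ | $\xi_1+\dots+\xi_t$ |
| $Q_t'$ $(t\ge1)$ | $t$ | $\min\{\xi_1+1,k\}+\xi_2+\dots+\xi_t$ | $\xi_1+\dots+\xi_t$ |

All counts are at most $4k^3+1\le9k^3\le a$. The distribution $P_t$ does not depend on $J$, and $Q_0$ is uniform on the unit vectors of $B_J$.

For a signed measure $\sigma$ on $\{0,1\}^n$, write $\|\sigma\|=\sum_x|\sigma(x)|$ and $\sigma[S]=\sum_x\sigma(x)x_S$. Let $\mathcal N\sigma$ be its image under the noise.

**Lemma 2** *Let $t$ range over $\{0,\dots,M\}$.*

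*(a) For every $S$, the moment $Q_t[S]$ is a polynomial in $t$ of degree at most $|S|$.*

*(b) For every $t$, we have $\sum_S\omega^{|S|}Q_t[S]^2\le e^k$.*

Proof: A block with count $N$ that meets $S$ in $j$ positions contributes the factor $\mathrm E\binom Nj/\binom aj$ to $Q_t[S]$. Each count is a constant $e_0\in\{0,1\}$ plus $t$ independent, identically distributed summands. Therefore $\mathrm E\binom Nj$ is the coefficient of $\zeta^j$ in
$$\mathrm E(1+\zeta)^N=(1+\zeta)^{e_0}(1+F(\zeta))^t=(1+\zeta)^{e_0}\sum_i\binom tiF(\zeta)^i,$$
where $F$ is a polynomial without constant term. Only $i\le j$ contributes, which proves (a).

For (b), let $0\le\lambda\le1/4$. Then $\mathrm Ee^{\lambda G}=e^\lambda/(2-e^\lambda)\le1+4\lambda$, by convexity and a check of the endpoints. Hence $\mathrm Ee^{\lambda\xi}\le e^{4\pi\lambda}$. It follows that each count satisfies
$$\mathrm Ee^{\lambda N}\le e^{\lambda b}\qquad(0\le\lambda\le1/4), \tag{3}$$
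with $b=17k^2$ for $B_0$ and $B_J$, and with $b=16\pi k^2$ for the other blocks.

The sum in (b) is a product over the blocks. Let $N'$ be an independent copy of $N$. Since $\binom Nj/\binom aj\le(N/a)^j$, the factor of one block is at most
$$\mathrm E\sum_j\frac{(a\omega)^j}{j!}\left(\frac{NN'}{a^2}\right)^j=\mathrm Ee^{\omega NN'/a}\le\mathrm Ee^{\omega bN'/a}\le e^{\omega b^2/a}.$$
Here (3) was applied twice. This is allowed by (2), because $N'$ and $b$ are at most $9k^3$. The product of all factors is at most $\exp(\omega k^4(578+256\pi^2L)/a)\le e^k$. □

**Lemma 3** *There are probability distributions $D_*,D_1,\dots,D_L$ such that, for every $J$:*

*(a) every $x$ in the support of $D_J$ has a one in $B_0\cup B_J$;*

*(b) $D_J\ge\frac\pi4Q_0$ pointwise;*

*(c) $\|\mathcal ND_J-\mathcal ND_*\|\le3\cdot2^{-k}$.*

Proof: By the definition of $\xi$, for every $j$,
$$\Pr(\min\{\xi+1,k\}=j)\le\frac2\pi\Pr(\xi=j).$$
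Consequently $Q_t'\le\frac2\pi P_t$ pointwise for $t\ge1$. Define
$$D_*=\frac{\sum_{t=1}^M|h_t|P_t}{\sum_{t=1}^M|h_t|},\qquad D_J=D_*+\frac\pi4\Big(Q_0-\sum_{t=1}^Mh_tQ_t'\Big).$$
The total mass of $D_J$ is 1, and
$$\frac\pi4\sum_t|h_t|Q_t'\le\frac12\sum_t|h_t|P_t\le D_* .$$
So $D_J$ is a probability distribution satisfying (b). All its components other than $Q_0$ have a one in $B_0$, which gives (a).

For (c), put $\sigma=Q_0-\sum_th_tQ_t$. Let $\nu$ be the distribution of the disturbed zero vector. The density of the disturbed vector $x$ with respect to $\nu$ is $\prod_i(1+x_i\psi(z_i))$, where $\psi(1)=(1-\delta)/\delta-1$ and $\psi(0)=\delta/(1-\delta)-1$. Under $\nu$, the $\psi(z_i)$ are independent with mean 0 and variance $\chi$. By the Cauchy–Schwarz inequality,
$$\|\mathcal N\sigma\|^2\le\sum_S\chi^{|S|}\sigma[S]^2 .$$
Lemmas 1 and 2(a) show that $\sigma[S]=0$ for $|S|<k$. The triangle inequality and Lemma 2(b) now yield
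$$\|\mathcal N\sigma\|\le4^{-k}\Big(\sum_S\omega^{|S|}\sigma[S]^2\Big)^{1/2}\le4^{-k}\cdot3e^{k/2}\le3\cdot2^{-k}.$$
The counts under $Q_t$ and $Q_t'$ differ only if $\xi_1=k$ in block $B_J$, so $\|Q_t-Q_t'\|\le4\cdot2^{-k}$. The distance in (c) is thus at most $\frac\pi4(3+8)2^{-k}\le3\cdot2^{-k}$. □

**Theorem 1** *Let all rates equal $\delta$, let $\varepsilon\le1/20$ and $n\ge20s+d$, and let $k\ge2$ be given by (1). Consider an algorithm that receives $m$ disturbed examples for a monotone clause $f$ with at most $d$ variables and outputs a set $K$ of at most $s$ attributes. Suppose that, for every such $f$ and every distribution, with probability at least $2/3$ one of the following holds:*

*(a) $u(K)\le\varepsilon$;*

*(b) $K$ $\varepsilon$-explains $f$;*

*(c) some function of the attributes in $K$ differs from $f$ with probability at most $\varepsilon$.*

*Then $m\ge2^{k-1}$.*

Proof: Choose $J$ uniformly, and let $f$ be the OR of $B_0\cup B_J$. With probability $1/2$ let $x=0$, and otherwise draw $x$ from $D_J$. By Lemma 3(a), the label is 0 in the first case and 1 in the second.

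Suppose $K$ contains at most half of $B_J$. Lemma 3(b) gives $u(K)\ge\pi/16>\varepsilon$. These uncovered positive examples agree on $K$ with the negative example $0$, which has mass $1/2$. Hence (a), (b), and (c) all fail.

A set of $s$ attributes contains more than half of at most $2s/a\le L/10$ blocks. If the positive examples are drawn from $D_*$ instead, the output is independent of $J$. It then contains more than half of $B_J$ with probability at most $1/10$. By Lemma 3(c), this replacement changes the distribution of each disturbed example by at most $2^{-k}$ in total variation. Therefore $2/3\le1/10+m2^{-k}$. □

## 4 From Deleting to Discounting

### 4.1 The Algorithm

We give weight $g(t)$ to an example that has been covered $t$ times. The *gain* of an attribute $i\notin K$ is
$$\Gamma(K,i)=\mathrm E\big[y\,x_i\,g(|x|_K)\big].$$
The ordinary greedy strategy has $g(0)=1$ and $g(t)=0$ for $t>0$. A more slowly decaying $g$ leads to more selections, but its gains are much easier to estimate.

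Exponential weights are familiar from algorithms for fractional covering [16]. The choice $g(t)=e^{-t/b}$ already suffices for $s$ of order $(d/\varepsilon)^2$. It is the case $k=1$ of the next lemma. The parameters $k$ and $b$ are chosen anew in this section.

**Lemma 4** *For all integers $k,b\ge1$ there is an explicit function*
$$g(t)=\sum_{j=1}^{2k-1}a_j(1-p_j)^t$$
*such that*

*(a) $g(0)=1$, $g(t)\ge0$ for $t\ge0$, and $\sum_{t=0}^\infty g(t)\le3b$;*

*(b) $\sum_j|a_j|\le49^k$ and $0\le p_j\le\min\{1,2/(kb)\}$.*

Proof: Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$q(\zeta)=\frac{1-T_k(2\zeta-1)}{2k^2(1-\zeta)} .$$
Since $T_k(1)=1$ and $T_k'(1)=k^2$, this is a polynomial of degree $k-1$ with $q(1)=1$. On $[-1,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2$. Hence
$$0\le q(\zeta)\le\min\left\{1,\frac1{k^2(1-\zeta)}\right\}\qquad(0\le\zeta<1).$$
Set $\lambda=1/(k^2b)$ and $g(t)=e^{-\lambda t}q(e^{-\lambda t})^2$. Then $0\le g\le1$, and for $t>0$,
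$$g(t)\le\frac1{4k^4\sinh^2(\lambda t/2)}\le\frac{b^2}{t^2}.$$
Thus $\sum_tg(t)\le(b+1)+b\le3b$.

The Chebyshev recurrence shows that the absolute values of the coefficients of $T_k(2\zeta-1)$ sum to at most $7^k$. Division by $1-\zeta$ forms partial sums, so each of the $k$ coefficients of $q$ has absolute value at most $(1+7^k)/(2k^2)$. Their absolute values therefore also sum to at most $7^k$. Now (b) follows, with $a_j$ the coefficients of $\zeta q(\zeta)^2$ and $p_j=1-e^{-\lambda j}$. □

For $s\ge9d/\varepsilon$ we choose
$$\eta=\frac\varepsilon{3d},\qquad b=\left\lfloor\frac{s\eta}3\right\rfloor,\qquad k=\lceil\Delta\rceil,$$
and estimate the gains by means of
$$Z(K,i)=y\,\hat x_i\sum_ja_j\prod_{l\in K}(1-p_j\hat x_l).$$

```
Algorithm Discounting Greedy

K := ∅
while |K| < s do
    from fresh examples, estimate E Z(K,i) within η for all i ∉ K
    if no estimate is at least 2η then exit the loop
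    add to K an attribute with the largest estimate
output K
```

Figure 1: Algorithm DISCOUNTING GREEDY

### 4.2 Probabilistic Analysis

**Lemma 5** *If $|K|\le s$ and $i\notin K$, then $\mathrm EZ(K,i)=\Gamma(K,i)$ and $\mathrm EZ(K,i)^2\le e^{O(1+\Delta)}$.*

Proof: Condition on $(x,y)$. By independence, the $j$th product has mean $(1-p_j)^{|x|_K}$ and second moment at most $(1+vp_j^2)^s$. The factor $\hat x_i$ is independent of all products. This proves the first claim and, by the triangle inequality,
$$\mathrm EZ(K,i)^2\le(1+v)\,49^{2k}\exp\left(\frac{4vs}{k^2b^2}\right).$$
Since $b\ge s\varepsilon/(18d)$, we have $s/b^2\le324\Delta^3$. The second claim follows from $\Delta\le k\le\Delta+1$. □

**Theorem 2** *Let $s\ge9d/\varepsilon$. For every distribution,* DISCOUNTING GREEDY *uses*
$$m=s\,(d/\varepsilon)^2\,e^{O(1+\Delta)}\log n$$
*disturbed examples and $n\cdot\mathrm{poly}(m)$ arithmetic operations. With probability at least $1-1/n$, it outputs a set $K$ of at most $s$ attributes such that $u(K)\le u(R)+\varepsilon$ for every $R$ with $|R|\le d$.*

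Proof: There are at most $s$ rounds and at most $n^2$ estimates. By Fact 1 and Lemma 5, the stated number of examples makes all estimates accurate with probability at least $1-1/n$. Assume that they are.

Consider any sequence of distinct attributes $i_1,i_2,\dots$, and let $K_l=\{i_1,\dots,i_l\}$. For fixed $x$, the count $|x|_{K_l}$ increases by one whenever $x_{i_l}=1$. Hence
$$\sum_l\Gamma(K_{l-1},i_l)\le\sum_{t\ge0}g(t)\le3b\le s\eta . \tag{4}$$

Every selected attribute has gain at least $\eta$. If the loop is exited early, every remaining attribute has gain below $3\eta$. If $s$ attributes are selected, the same is true by (4), applied to the selected sequence extended by the attribute in question.

Since $g\ge0$ and $g(0)=1$, every $i\notin K$ satisfies
$$\Pr(y=1\wedge x_i=1\wedge|x|_K=0)\le\Gamma(K,i)\le\varepsilon/d .$$
Summing over $i\in R\setminus K$ completes the proof. □

Theorems 1 and 2 together answer Question 1.

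**Corollary 1 (Trade-off)** *Let all rates equal $\delta$, and let $\varepsilon\le1/20$, $d/\varepsilon^2\le s\le(d/\varepsilon)^2$, and $n\ge21s$. Let $m^*$ be the least number of examples with which* ROBUST COVER *can be solved with probability $2/3$. Then*
$$e^{\Omega(\Delta)}\le m^*\le e^{O(\Delta)}(d/\varepsilon)^4\log n,$$
*where the lower bound holds once $\Delta$ exceeds a constant.*

Suppose that $\varepsilon\le1/20$ and $21(d/\varepsilon)^2\le n\le d^{O(1)}$. By the two theorems, the smallest size attainable with $d^{O(1)}$ examples is then
$$s=\Theta\left(\frac{(d/\varepsilon)^2}{\log^3d}\right),$$
with constants depending on the polynomial.

**Corollary 2 (Arbitrary concepts)** *Let $f$ have at most $d$ relevant attributes.*

*(a) Under every distribution, $m_0=O((d/\varepsilon)^4\log n)$ disturbed examples suffice to find, in polynomial time and with probability at least $1-1/n$, a set of $O((d/\varepsilon)^2)$ attributes that $\varepsilon$-explains $f$.*

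*(b) Let an arbitrary sample for $f$ with $m$ rows be disturbed once. With probability at least $1-1/n-m_0^2/m$, one can find in polynomial time $O((d/\varepsilon)^2)$ attributes that cover all but $\varepsilon m^2$ edges of the undisturbed functional relations graph.*

Proof: For (a), combine Proposition 1 and Theorem 2 with $s=\lceil9(d/\varepsilon)^2\rceil$. For (b), apply (a) to the uniform distribution on the rows, drawing $m_0$ rows with replacement. These draws can be coupled with independent disturbed examples so that the two agree unless a row is drawn twice. That event has probability at most $m_0^2/m$. □

## 5 Inferring DNF Formulas

An $r$-DNF formula is a disjunction of terms with at most $r$ literals each. We want to cover its positive examples by terms. Lemma 5 does not apply, since one flipped bit may affect all selected terms at once.

We therefore decide separately for each example which terms to ignore. A term is ignored if some subset of its literals would complete too many earlier terms. The subsets are examined in order of decreasing size, so that each level controls the noise at the next. Bounding the fluctuations of a polynomial inductively through its derivatives is an idea of Kim and Vu [11]. Here the algorithm has to enforce such bounds, and it only sees disturbed data.

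### 5.1 Independent Copies

The following lemma is an instance of the simulation of private channels by randomized response [10].

**Lemma 6** *Let $R\ge1$ be an integer and $\rho=(1-2\delta)/R$. From $z_i$ one can generate $R$ bits that, given $x_i$, are independent copies of $x_i$, each flipped with probability $(1-\rho)/2$.*

Proof: Let $\mu_0$ and $\mu_1$ be the desired distributions on $\{0,1\}^R$ for $x_i=0$ and $x_i=1$. By convexity of $\operatorname{artanh}$ on $[0,1)$, their pointwise ratio in either direction is at most
$$\left(\frac{1+\rho}{1-\rho}\right)^R\le\frac{1+R\rho}{1-R\rho}=\frac{1-\delta}\delta .$$
Thus $\kappa_z=\big((1-\delta_i)\mu_z-\delta_i\mu_{1-z}\big)/(1-2\delta_i)$ is a probability distribution for $z\in\{0,1\}$. Sample from $\kappa_{z_i}$. Given $x_i$, the result has distribution $(1-\delta_i)\kappa_{x_i}+\delta_i\kappa_{1-x_i}=\mu_{x_i}$. □

Apply the lemma with $R=2r+2$, and put $\beta=1/\rho$. Each copy $z'$ gives the unbiased estimate $\frac12+\beta(z'-\frac12)$ of $x_i$. Half of these estimates are used for $x_i$. The others are subtracted from 1 and used for $\neg x_i$.

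From now on, $x\in\{0,1\}^{2n}$ denotes the vector of literal values. A term is a set $\tau$ of at most $r$ literals, and its value is $x_\tau$. Every disturbed example provides vectors $X^{(0)},\dots,X^{(r)}$ whose entries are all independent given $(x,y)$ and satisfy
$$\mathrm E[X^{(j)}_i\mid x,y]=x_i,\qquad |X^{(j)}_i|\le\beta,\qquad |X^{(j)}_i-x_i|\le\beta .$$

### 5.2 Discounting Overlapping Terms

Let $p\ge\max\{2,r\}$ and $H=\beta\sqrt{101rp}$. Fix a sequence $\tau_1,\dots,\tau_s$ of distinct terms with $s\le2^p$. For a set $S$ of literals and $1\le l\le s+1$, put
$$I_S(l)=\{i<l\mid S\subseteq\tau_i\},\qquad n_S(l)=|I_S(l)| .$$

We define flags $w_l^{(j)}\in\{0,1\}$ for $j=r,r-1,\dots,0$, starting with $w_l^{(r)}=1$. For $|S|=j<r$, let
$$A_S(l)=\sum_{i\in I_S(l)}w_i^{(j+1)}x_{\tau_i\setminus S},\qquad \hat A_S(l)=\sum_{i\in I_S(l)}w_i^{(j+1)}X^{(j)}_{\tau_i\setminus S}.$$
Set $w_l^{(j)}=1$ if and only if $w_l^{(j+1)}=1$ and
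$$\hat A_S(l)\le\tfrac12H^{r-j}\sqrt{n_S(l)}\qquad\text{for all }S\subseteq\tau_l\text{ with }|S|=j . \tag{5}$$

The flag $w_l^{(j)}$ can be computed from $\tau_1,\dots,\tau_l$ and $X^{(j)},\dots,X^{(r-1)}$. No flag uses $X^{(r)}$. We define the gain of $\tau_l$ by
$$\Gamma_l=\mathrm E\big[x_{\tau_l}w_l^{(0)}\big]=\mathrm E\big[X^{(r)}_{\tau_l}w_l^{(0)}\big]. \tag{6}$$
The last expression is the mean of an observable quantity bounded by $\beta^r$.

**Lemma 7** *Fix $x$. For $|S|=j\le r$, let $N_S(l)=\sum_{i\in I_S(l)}w_i^{(j)}x_{\tau_i\setminus S}$. For all $l\le s+1$:*

*(a) $\|N_S(l)\|_p\le H^{r-j}\sqrt{n_S(l)}$;*

*(b) if $j<r$, then $\|\hat A_S(l)-A_S(l)\|_p\le\frac1{10}H^{r-j}\sqrt{n_S(l)}$.*

Proof: We use downward induction on $j$. For $j=r$ we have $N_S(l)=n_S(l)\in\{0,1\}$, because the terms are distinct.

Let $j<r$ and $\xi=X^{(j)}-x$. Expanding the products gives
$$\hat A_S(l)-A_S(l)=\sum_Uc_U\xi_U,\qquad c_U=\sum_{i\in I_{S\cup U}(l)}w_i^{(j+1)}x_{\tau_i\setminus(S\cup U)},$$
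where $U$ is disjoint from $S$ and $1\le|U|\le r-j$. The $c_U$ are independent of $\xi$. Since $w_i^{(j+1)}\le w_i^{(j+|U|)}$, we have $0\le c_U\le N_{S\cup U}(l)$. Moreover, $\sum_{|U|=t}n_{S\cup U}(l)\le r^tn_S(l)$. Fact 3 and the induction hypothesis yield
$$\|\hat A_S(l)-A_S(l)\|_p^2\le H^{2(r-j)}n_S(l)\sum_{t\ge1}\left(\frac{rp\beta^2}{H^2}\right)^t=\frac{H^{2(r-j)}n_S(l)}{100}.$$
This proves (b).

For (a), we may assume $n_S(l)\ge1$. Write $B=H^{r-j}\sqrt{n_S(l)}$, so that $B\ge10$. If no $i\in I_S(l)$ has $w_i^{(j)}=1$, then $N_S(l)=0$. Otherwise let $i^*$ be the last such index. Then $N_S(l)\le1+A_S(i^*)$, and $\tau_{i^*}$ has passed test (5) for $S$. In both cases,
$$N_S(l)\le1+\frac B2+\max_{i<l}|\hat A_S(i)-A_S(i)| .$$
By (b), the maximum has $p$-norm at most $s^{1/p}B/10\le B/5$. Hence $\|N_S(l)\|_p\le1+B/2+B/5\le B$. □

**Lemma 8** *For every distribution:*

*(a) $\Gamma_1+\dots+\Gamma_s\le H^r\sqrt s$;*

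*(b) $\Pr(x_{\tau_l}=1\wedge x_{\tau_1}=\dots=x_{\tau_{l-1}}=0)\le2\Gamma_l$ for every $l\le s$.*

Proof: The sum in (a) equals $\mathrm EN_\emptyset(s+1)$, so Lemma 7(a) applies.

For (b), fix an $x$ that satisfies $\tau_l$ and no earlier term. If $S\subseteq\tau_l$ and $i\in I_S(l)$, then $x_S=1$ and hence $x_{\tau_i\setminus S}=x_{\tau_i}=0$. So $A_S(l)=0$ for every set $S$ tested in (5). By Lemma 7(b) and Markov's inequality for the $p$th moment, each test fails with probability at most $5^{-p}$. There are at most $2^r\le2^p$ tests. Therefore $w_l^{(0)}=1$ with probability at least $1/2$. □

### 5.3 The Learning Algorithm

Let $\eta=\varepsilon/(12d)$. Let $p$ be the least integer $p\ge2$ with
$$2^p>(101rp\beta^2)^r/\eta^2,$$
and put $s=2^p$. Then $p\ge r$ and $s>H^{2r}/\eta^2$.

```
Algorithm Term Greedy

for every term τ, estimate Pr(x_τ = 1 ∧ y = 0) within ε/(4s)
W := the set of terms whose estimate is at most ε/(4s)
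for l = 1 to s do
    from fresh examples, estimate within η the gain (6)
        that each unselected τ ∈ W would have as τ_l
    if no estimate is at least 2η then exit the loop
    select as τ_l a term with the largest estimate
output the disjunction of the selected terms
```

Figure 2: Algorithm TERM GREEDY

**Theorem 3** *Let $f$ be an $r$-DNF formula with at most $d$ terms, and put $\Lambda=r\log_2(4d/\varepsilon)$. For every distribution,* TERM GREEDY *uses*
$$m=d^4\varepsilon^{-6}\Lambda^{O(r)}\log n$$
*disturbed examples and $n^r\mathrm{poly}(m)$ arithmetic operations. With probability at least $1-1/n$, it outputs an $r$-DNF formula $h$ with at most $(d/\varepsilon)^2\Lambda^{O(r)}$ terms such that $\Pr(h(x)\ne f(x))\le\varepsilon$ on undisturbed inputs.*

Proof: We have $\beta=O(r)$. The minimality of $p$ gives $p=O(r\log(2r)+\log(1/\eta))$ and
$$s\le2H^{2r}/\eta^2\le(d/\varepsilon)^2\Lambda^{O(r)}.$$

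There are at most $(2n+1)^r$ terms. The first step averages $(1-y)X^{(r)}_\tau$, and the loop averages the last expression in (6). Both quantities are bounded by $\beta^r$. By Hoeffding's inequality, all estimates are accurate with probability at least $1-1/n$ if we use
$$O\Big(\beta^{2r}\big(s^2\varepsilon^{-2}+s\eta^{-2}\big)(r\log n+p)\Big)$$
examples. This is within the stated bound. Computing the flags for one candidate and one example takes $\mathrm{poly}(s,2^r)$ operations, which gives the running time.

Assume that all estimates are accurate. Then $W$ contains every term of $f$, and each $\tau\in W$ satisfies $\Pr(x_\tau=1\wedge y=0)\le\varepsilon/(2s)$. Hence
$$\Pr(h=1\wedge f=0)\le\varepsilon/2 .$$

Every selected term has gain at least $\eta$. If $s$ terms were selected, Lemma 8(a) would give $s\eta\le H^r\sqrt s$, contrary to the choice of $s$. So the loop is exited in some round $l\le s$. In that round, every unselected term $\tau$ of $f$ has gain below $3\eta$. Lemma 8(b), applied to $\tau_1,\dots,\tau_{l-1},\tau$, gives $\Pr(x_\tau=1\wedge h=0)\le6\eta$. Therefore
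$$\Pr(h=0\wedge f=1)\le6d\eta=\varepsilon/2 .\qquad\square$$

An $r$-DNF formula with $s$ terms depends on at most $rs$ attributes. By Theorem 1(c), for fixed $r$ and $d^{-O(1)}\le\varepsilon\le1/20$, the hypothesis size in Theorem 3 is optimal up to logarithmic factors among all attribute-efficient algorithms that output $r$-DNF formulas.

**Corollary 3 (Specific concepts)** *For fixed $r$, the following concepts with at most $d$ relevant attributes are learnable under every distribution, in polynomial time, from $\mathrm{poly}(d/\varepsilon)\log n$ disturbed examples:*

*(a) $r$-DNF and $r$-CNF formulas, including clauses, monomials, and threshold functions with threshold at most $r$;*

*(b) DNF formulas with at most $r$ monomials of arbitrary length.*

Proof: An $r$-DNF formula on $d$ variables has at most $(2d+1)^r$ terms. Negating the labels turns an $r$-CNF formula into an $r$-DNF formula. By distributivity, a disjunction of $r$ monomials is an $r$-CNF formula on the same variables. □

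## 6 Unknown Error Rates

TERM GREEDY needs only approximate rates. Suppose it uses values $\delta_i'\le\delta$ with $|\delta_i'-\delta_i|\le\gamma$. Each quantity it averages is bounded by $\beta^r$ and reads at most $rs$ input bits, so its expectation changes by at most $2\beta^rrs\gamma$. Theorem 3 therefore remains valid, with the sampling errors halved, if
$$\gamma\le\frac{\min\{\eta,\varepsilon/(4s)\}}{4\beta^rrs}.$$
This accuracy does not depend on $n$. It can be obtained from $O(\gamma^{-2}\log n)$ objects that are measured twice, since two independent measurements of attribute $i$ disagree with probability $2\delta_i(1-\delta_i)$.

Without such information, Goldman and Sloan [8] showed that monomials cannot be learned to error $\varepsilon$ once individual rates may exceed $2\varepsilon$. Covering becomes hard as well, however large we allow $s$ to be in terms of $d$.

**Proposition 2** *Let $n\ge10sd$, and suppose it is only known that $\delta_i\in\{0,\delta\}$ for each $i$. Then solving* ROBUST COVER *with probability $2/3$ requires at least $\frac12(1-\delta)^{-d}$ examples.*

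Proof: Let all labels be 1. Take $10s$ disjoint blocks of size $d$ and choose one of them, $R$, at random. Its attributes have rate 0, and their values are independent Bernoulli($\delta$) bits conditioned on not all being zero. All other attributes have value 0 and rate $\delta$. Then $u(R)=0$, whereas $u(K)=1$ if $K$ misses $R$.

A disturbed example is within total variation distance $(1-\delta)^d$ of $n$ independent Bernoulli($\delta$) bits. On such independent bits, the output meets $R$ with probability at most $1/10$. Hence $2/3\le1/10+m(1-\delta)^d$. □

## 7 Conclusions and Further Research

We have shown that the covering approach to attribute selection survives every constant error rate below $1/2$, with no assumption on the distribution. The number of examples stays logarithmic in $n$, but the solution grows from $O(d\log(1/\varepsilon))$ to about $(d/\varepsilon)^2$ attributes. Saving a factor $\Delta^3\le d$ in this size costs $e^{\Theta(\Delta)}$ examples, up to polynomial factors. Thus, on disturbed data, finding a nearly simplest explanation can be exponentially more expensive than finding an accurate one.

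Several questions remain. We have not determined the exact trade-off for $s<d/\varepsilon^2$, where Theorem 1 gives the lower bound $\exp(\Omega(d^{1/3}))$. We do not know whether the factor $\Lambda^{O(r)}$ in Theorem 3 can be replaced by $2^{O(r)}$, which would give polynomial sample size for logarithmic width. Finally, our results do not settle the computational question of [1] about robustly inferring the relevant attributes of parity functions.
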